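# A SHORT PROOF OF VOLLE'S DUALITY FORMULAS FOR THE LEVEL SUM OF QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of Volle's dual formulas for the level sum of two lower semicontinuous quasiconvex functions on a Hausdorff locally convex space. The hypotheses are the original ones: one function has locally compact lower level sets, and the two functions have no opposite nonzero directions of majoration. The proof uses neither conjugation nor quasi-inverses. The only theorem it quotes is the separation of a point from a closed convex set. We also shorten the proof of Volle's theorem on Hamilton-Jacobi equations, under its original assumptions.

## 1. Introduction

Fenchel duality describes the infimal convolution of two convex functions by means of linear functionals. For quasiconvex functions the corresponding operation is the level sum, in which a maximum takes the place of the sum of the values ([9], [10]). Volle ([12], Theorem 4.5) expressed the level sum of two lower semicontinuous (l.s.c.) quasiconvex functions through their infima over half-spaces, under a local compactness assumption and a condition on their directions of majoration. He had obtained related formulas under other hypotheses in [11].

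The only earlier proof of this theorem that we know is the one in [12]. It starts from a theorem of Amara ([2]), quoted without proof, on the lower semicontinuity of the level sum. It then introduces a conjugation, proves a biconjugation theorem and computes the conjugate of a level sum. For each linear functional, the problem becomes that of inverting a sum of two nondecreasing extended real-valued functions of the level. This is done with two lemmas on quasi-inverses and with Moreau's two extended additions.

We fix the level first and choose the functional afterwards, so that there is nothing to invert. At a level below the primal value, the given point can be separated from the sum of the two lower level sets. Sharing the separation gap between the two sets gives a dual point whose value is at least that level. Both formulas follow at once (Theorem 4.1). The conjugation formula of [12] and Amara's theorem, formerly steps of the proof, become by-products (Proposition 4.2).

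The ingredients are classical. Separating a point from a level set is the basic device of quasiconvex duality ([4]; [12], Theorem 3.4). The closedness criterion that allows it here is Dieudonné's ([5]; see also Klee's earlier work on strict separation [6]). We prove this criterion in full (Lemma 3.1), by running the familiar finite-dimensional normalization argument with a seminorm. Section 3 and the proof of Theorem 4.1 therefore contain the entire argument, including the part that [12] takes from [2].

The last section is independent of Sections 3 and 4. It treats the other principal result of [12], Theorem 5.5, without the normal cone calculus used there. The method is the dynamic programming approach of Barron, Jensen and Liu ([3]). We claim no novelty for the statement, since Hopf-Lax formulas for much more general data are studied in [1] and [7].

## 2. Definitions, notations

Throughout, $X$ is a real Hausdorff locally convex space, $Y$ is its topological dual and $\bar{\mathbb R}=[-\infty,+\infty]$. We write $\vee$ for max and $\wedge$ for min, and we agree that $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The support function of $A\subset X$ is $i_A^*(y)=\sup_{a\in A}\langle a,y\rangle$. We use the Hahn-Banach theorem in the following form:

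*If $C\subset X$ is nonempty, closed and convex and $x\notin C$, then $i_C^*(y)<\langle x,y\rangle$ for some $y\in Y$.*

A function $f:X\to\bar{\mathbb R}$ is quasiconvex (resp. l.s.c., inf-locally compact) when all the sets $\{f\le r\}$, $r\in\mathbb R$, are convex (resp. closed, locally compact). Its set of directions of majoration ([2]) is

$$C_f=\{d\in X:\ a+\mathbb R_+d\subset\{f\le r\}\ \text{ for some } a\in X,\ r\in\mathbb R\}.$$

The level sum of $f,g:X\to\bar{\mathbb R}$ is

$$(f\triangle g)(x)=\inf_{u+v=x}f(u)\vee g(v).$$

It is called exact if the infimum is attained for every $x$. The infima of $f$ and $g$ over half-spaces are denoted by

$$b_y(s)=\inf_{\langle u,y\rangle\ge s}f(u),\qquad c_y(t)=\inf_{\langle v,y\rangle\ge t}g(v)\qquad(y\in Y,\ s,t\in\mathbb R).$$

Both $b_y$ and $c_y$ are nondecreasing.

The conjugates of [12] play no part in the main theorem, but they occur in Proposition 4.2 and Section 5. For $f:X\to\bar{\mathbb R}$ and $\varphi:Y\times\mathbb R\to\bar{\mathbb R}$ they are

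$$f^c(y,r)=i^*_{\{f<r\}}(y),\qquad \varphi^\gamma(x)=\sup\{r\in\mathbb R:\ \varphi(y,r)<\langle x,y\rangle\text{ for some }y\in Y\}.$$

Conjugates are added with the rule $(+\infty)+(-\infty)=-\infty$.

## 3. A separation property for sums of convex sets

In this section $A$ and $B$ are closed convex subsets of $X$, possibly empty, which satisfy the following condition:

**(Q)** *One of the two sets is locally compact, and there is no $d\ne0$ such that $A$ contains a half-line $a+\mathbb R_+d$ and $B$ contains a half-line $b-\mathbb R_+d$.*

**Lemma 3.1** (cf. [5]). *The set $A+B$ is closed, and $A\cap(x-B)$ is compact for every $x\in X$.*

*Proof.* We may assume that both sets are nonempty and, by symmetry, that $A$ is locally compact. After translating each set, we may also assume that $0\in A\cap B$. There is then a continuous seminorm $p$ such that $K=A\cap\{p\le1\}$ is compact.

Let $a_i\in A$ and $b_i\in B$ be nets with $a_i+b_i\to x$. It suffices to show that $(a_i)$ has a convergent subnet. Indeed, the limit lies in $A\cap(x-B)$, so that $x\in A+B$, and the choice $b_i=x-a_i$ gives the compactness assertion.

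Put $\lambda_i=1/(1+p(a_i))$. Then $(\lambda_i,\lambda_ia_i)\in[0,1]\times K$ and $\lambda_i+p(\lambda_ia_i)=1$. Along a subnet,

$$\lambda_i\to\lambda,\qquad\lambda_ia_i\to d,\qquad\lambda+p(d)=1.$$

Suppose that $\lambda=0$. Then $d\neq0$ and $\lambda_ib_i=\lambda_i(a_i+b_i)-\lambda_ia_i\to-d$. For each $\tau\ge0$ we eventually have $\tau\lambda_i\le1$, so that $\tau\lambda_ia_i\in A$ and $\tau\lambda_ib_i\in B$ by convexity. In the limit, $\tau d\in A$ and $-\tau d\in B$, which contradicts (Q). Hence $\lambda>0$, and $a_i\to d/\lambda$ along the subnet. □

**Lemma 3.2.** *If $x\notin A+B$, there exist $y\in Y$ and $s,t\in\mathbb R$ such that*

$$s+t=\langle x,y\rangle,\qquad i_A^*(y)<s,\qquad i_B^*(y)<t.\tag{3.1}$$

*Proof.* Take $(y,s,t)=(0,-1,1)$ if $A$ is empty, and $(0,1,-1)$ if $B$ is empty. Otherwise $A+B$ is nonempty, closed and convex, so some $y\in Y$ satisfies

$$i_A^*(y)+i_B^*(y)=i^*_{A+B}(y)<\langle x,y\rangle.$$

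Neither term on the left is $-\infty$, so both are finite. Adding half of the gap to each of them gives $s$ and $t$. □

## 4. Dual formulas for the level sum

We can now prove Theorem 4.5 of [12].

**Theorem 4.1.** *Let $f,g:X\to\bar{\mathbb R}$ be l.s.c. and quasiconvex. Suppose that one of them is inf-locally compact and that $C_f\cap-C_g\subset\{0\}$. Then, for every $x\in X$,*

$$(f\triangle g)(x)=\sup_{y\in Y}\ \sup_{s+t=\langle x,y\rangle}b_y(s)\wedge c_y(t),\tag{4.1}$$

$$(f\triangle g)(x)=\sup_{y\in Y}\ \inf_{s+t=\langle x,y\rangle}b_y(s)\vee c_y(t).\tag{4.2}$$

*Proof.* Let $P=(f\triangle g)(x)$, and let $D_1$ and $D_2$ be the right-hand sides of (4.1) and (4.2). We show that $D_1\le D_2\le P\le D_1$.

If $s+t=s'+t'$, then $s\le s'$ or $t\le t'$. In either case $b_y(s)\wedge c_y(t)\le b_y(s')\vee c_y(t')$ by monotonicity. Hence $D_1\le D_2$.

If $u+v=x$ and $y\in Y$, the numbers $s=\langle u,y\rangle$ and $t=\langle v,y\rangle$ have sum $\langle x,y\rangle$ and satisfy $b_y(s)\vee c_y(t)\le f(u)\vee g(v)$. Hence $D_2\le P$.

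Finally, let $r<P$ be real. The closed convex sets $A=\{f\le r\}$ and $B=\{g\le r\}$ satisfy (Q), and $x\notin A+B$. Choose $y,s,t$ as in (3.1). Then $f>r$ on $\{\langle\cdot,y\rangle\ge s\}$ and $g>r$ on $\{\langle\cdot,y\rangle\ge t\}$, so that

$$D_1\ge b_y(s)\wedge c_y(t)\ge r.$$

Since this holds for every real $r<P$, we have $P\le D_1$. □

The same two lemmas yield Amara's theorem and the conjugation formula ([12], Lemma 4.1 and Theorem 4.2).

**Proposition 4.2.** *Under the hypotheses of Theorem 4.1, the level sum $f\triangle g$ is exact, l.s.c. and quasiconvex, and*

$$f\triangle g=(f^c+g^c)^\gamma.\tag{4.3}$$

*Proof.* Fix $x$ and let $P=(f\triangle g)(x)$. Attainment is trivial if $P=+\infty$. Otherwise the sets $\{f\le r\}\cap(x-\{g\le r\})$, for real $r>P$, are nonempty and nested, and they are compact by Lemma 3.1. A point $u$ common to all of them satisfies $f(u)\vee g(x-u)=P$. Thus the level sum is exact. It follows that

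$$\{f\triangle g\le r\}=\{f\le r\}+\{g\le r\}\qquad(r\in\mathbb R),$$

and this convex set is closed by Lemma 3.1.

If $r<P$, Lemma 3.2 applied to $\{f\le r\}$ and $\{g\le r\}$ gives $y$ with $f^c(y,r)+g^c(y,r)<\langle x,y\rangle$. If $r>P$, write $x=u+v$ with $f(u)<r$ and $g(v)<r$. Then $f^c(y,r)+g^c(y,r)\ge\langle u,y\rangle+\langle v,y\rangle=\langle x,y\rangle$ for every $y$. These two facts give (4.3). □

**Remark 4.3.** Formula (4.1) remains true when $b_y(s)$ is replaced by $\beta_y(s)=\inf_{\langle u,y\rangle>s}f(u)$, as in [12], (4.7). On one hand, $\beta_y\ge b_y$. On the other hand, if $u+v=x$ and $s+t=\langle x,y\rangle$, then $\langle u,y\rangle>s$ or $\langle v,y\rangle\ge t$, so that $\beta_y(s)\wedge c_y(t)\le f(u)\vee g(v)$.

**Remark 4.4.** The proofs of (4.1), (4.2) and (4.3) at a point $x$ need only that $\{f\le r\}$ and $\{g\le r\}$ be closed convex sets satisfying (Q) for the levels $r<(f\triangle g)(x)$. This assumption is strictly weaker than that of [12]. For example, it holds at every $x$ for $f=g=|\cdot|\wedge1$ on $\mathbb R$, although $C_f=C_g=\mathbb R$.

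The case $x=0$ gives the duality for the maximum of two functions ([12], Corollary 4.8).

**Corollary 4.5.** *Let $g,h:X\to\bar{\mathbb R}$ be l.s.c. and quasiconvex. Suppose that one of them is inf-locally compact and that $C_g\cap C_h\subset\{0\}$. Then*

$$\begin{aligned}\min_X\,(g\vee h)&=\sup_{y\in Y}\ \sup_{t\in\mathbb R}\ \Big(\inf_{\langle u,y\rangle\le t}h(u)\Big)\wedge\Big(\inf_{\langle v,y\rangle\ge t}g(v)\Big)\\&=\sup_{y\in Y}\ \inf_{t\in\mathbb R}\ \Big(\inf_{\langle u,y\rangle\le t}h(u)\Big)\vee\Big(\inf_{\langle v,y\rangle\ge t}g(v)\Big).\end{aligned}$$

*In the first line, $\langle u,y\rangle\le t$ may be replaced by $\langle u,y\rangle<t$.*

*Proof.* Put $f(u)=h(-u)$, so that $C_f=-C_h$. Apply Theorem 4.1, Proposition 4.2 and Remark 4.3 at $x=0$, where $s=-t$. □

## 5. Level sums and Hamilton-Jacobi equations

Let $H:\mathbb R^n\times\mathbb R\to\mathbb R$ be continuous, sublinear in its first variable and nondecreasing in its second, and put $h=H^\gamma$. Let $g:\mathbb R^n\to\mathbb R$ be continuous, with $h(0)\le\inf g$. These assumptions hold throughout the section. We consider the problem

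$$u_t+H(Du,u)=0\quad\text{on }]0,+\infty[\times\mathbb R^n,\qquad u(0,\cdot)=g.\tag{5.1}$$

A continuous function $u$ with $u(0,\cdot)=g$ is a viscosity solution if the following holds for every $z=(t,x)$ with $t>0$ and every function $\varphi$ differentiable at $z$, with gradient $(\tau,y)$ there:

- if $u-\varphi$ has a local maximum at $z$, then $\tau+H(y,u(z))\le0$;
- if $u-\varphi$ has a local minimum at $z$, then $\tau+H(y,u(z))\ge0$.

The candidate solution is

$$u(t,x)=\inf_{v\in\mathbb R^n}h(v)\vee g(x-tv)\qquad(t\ge0).\tag{5.2}$$

For $t>0$ it is the level sum of $h(\cdot/t)$ and $g$.

Being finite and sublinear, $H(\cdot,r)$ is the support function of the nonempty compact convex set

$$K_r=\{v:\ \langle v,y\rangle\le H(y,r)\text{ for all }y\in\mathbb R^n\}$$

([8], Section 13). By definition, $h(v)\le r$ means that $v\in K_\rho$ for all $\rho>r$. Since $H(y,\cdot)$ is continuous and nondecreasing, we get $\{h\le r\}=K_r$. In particular, $h$ is l.s.c.

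**Lemma 5.1.** *The infimum in (5.2) is attained. The function $u$ is finite and continuous on $[0,+\infty[\times\mathbb R^n$, and $u(0,\cdot)=g$.*

*Proof.* The choice $v=0$ gives $u(t,x)\le g(x)$, and the reverse inequality is clear when $t=0$.

Given $(t,x)$, choose a real $R>g(x)$. Near $(t,x)$ we have $u<R$, so the infimum may be restricted to the compact set $K_R$. It is therefore attained, and it is finite because $g$ is finite.

As an infimum of continuous functions of $(t,x)$, the function $u$ is upper semicontinuous. Now let $(t_k,x_k)\to(t,x)$, with minimizers $v_k\in K_R$ for large $k$. Pass to a subsequence along which $u(t_k,x_k)$ tends to its lower limit $\ell$ and $v_k\to v$. Then $\ell\ge h(v)\vee g(x-tv)\ge u(t,x)$, so $u$ is also l.s.c. □

The next statement contains Theorem 5.5 of [12].

**Theorem 5.2.** *Under the assumptions of this section, $u$ is a continuous viscosity solution of (5.1). If $g$ is quasiconvex, then $u$ is jointly quasiconvex.*

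*Proof.* Let $\Gamma_r$ be the convex cone $\{(t,tv):t\ge0,\ v\in K_r\}$. Since the infimum in (5.2) is attained,

$$\{u\le r\}=\big(\{0\}\times\{g\le r\}\big)+\Gamma_r\qquad(r\in\mathbb R).\tag{5.3}$$

This proves the assertion on quasiconvexity. It also shows that $\{u\le r\}+\Gamma_r\subset\{u\le r\}$.

Let $z=(t,x)$, $\varphi$ and $(\tau,y)$ be as in the definition above, and put $r=u(z)$. Given $v\in\mathbb R^n$, write $z_\sigma=z-\sigma(1,v)$ for $0<\sigma<t$. Then

$$\frac{\varphi(z_\sigma)-\varphi(z)}{\sigma}\longrightarrow-\tau-\langle v,y\rangle\qquad(\sigma\downarrow0).\tag{5.4}$$

Suppose that $u-\varphi$ has a local maximum at $z$. Take $\rho<r$ and $v\in K_\rho$. With $m=\rho\vee u(z_\sigma)$, we have $z\in\{u\le m\}+\Gamma_m\subset\{u\le m\}$. Thus $r\le m$, which forces $u(z_\sigma)\ge r$. For small $\sigma$ it follows that

$$\varphi(z_\sigma)-\varphi(z)\ge u(z_\sigma)-r\ge0,$$

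and (5.4) gives $\tau+\langle v,y\rangle\le0$. Taking the supremum over $v\in K_\rho$ and letting $\rho\uparrow r$, we obtain $\tau+H(y,r)\le0$.

Suppose that $u-\varphi$ has a local minimum at $z$. By (5.3), $z=(0,a)+t(1,v)$ with $g(a)\le r$ and $v\in K_r$. Then $z_\sigma=(0,a)+(t-\sigma)(1,v)$ also lies in $\{u\le r\}$. For small $\sigma$ it follows that

$$\varphi(z_\sigma)-\varphi(z)\le u(z_\sigma)-r\le0,$$

and (5.4) gives $0\le\tau+\langle v,y\rangle\le\tau+H(y,r)$.

Continuity and the initial condition were proved in Lemma 5.1. □

## References

[1] O. Alvarez, E.N. Barron, H. Ishii: Hopf-Lax formulas for semicontinuous data, *Indiana Univ. Math. J.*, **48**, 1999, 993–1035.

[2] C. Amara: Directions de majoration d'une fonction quasiconvexe et applications, *Serdica Math. J.*, **23**, 1997, 1001–1018 (as cited in [12]).

[3] E.N. Barron, R. Jensen, W. Liu: Hopf-Lax-type formula for $u_t+H(u,Du)=0$, *J. Diff. Eq.*, **126**, 1996, 48–61.

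[4] J.-P. Crouzeix: *Contributions à l'étude des fonctions quasiconvexes*, Thesis, University of Clermont-Ferrand II, 1977.

[5] J. Dieudonné: Sur la séparation des ensembles convexes, *Math. Ann.*, **163**, 1966, 1–3.

[6] V.L. Klee: Strict separation of convex sets, *Proc. Amer. Math. Soc.*, **7**, 1956, 735–737.

[7] J.-P. Penot, M. Volle: Duality methods for the study of Hamilton-Jacobi equations, *ESAIM: Proc.*, **17**, 2007, 96–142.

[8] R.T. Rockafellar: *Convex Analysis*, Princeton University Press, 1970.

[9] A. Seeger, M. Volle: On a convolution operation obtained by adding level sets: classical and new results, *RAIRO Oper. Res.*, **29**, 1995, 131–154.

[10] S. Traoré, M. Volle: On the level sum of two convex functions on Banach spaces, *J. Convex Anal.*, **3**, 1996, 141–151.

[11] M. Volle: Quasiconvex duality for the max of two functions, *Lecture Notes in Economics and Math. Systems*, **452**, 1997, 365–379.

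[12] M. Volle: Duality for the level sum of quasiconvex functions and applications, *ESAIM: Control Optim. Calc. Var.*, **3**, 1998, 329–343.
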